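# GENERIC WELL-POSEDNESS AND SINGULAR OPTIMAL CONTROL FOR QUASI-VARIATIONAL INEQUALITIES WITH GRADIENT CONSTRAINT ON THE TIME DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study doubly nonlinear quasi-variational inequalities, of parabolic or Navier–Stokes type, with the constraint $|\nabla\partial_tu|\le\rho[u]$. We assume a positive relaxation coefficient, a Lipschitz initial datum, regular coefficients and a causal Lipschitz obstacle, but no smallness or monotonicity. The controls range over the space of all $-\operatorname{div}F$ with $F$ integrable. We prove that the solution is unique for a dense $G_\delta$ set of controls, and that every solution, for every control, is a strong limit of such unique solutions. Hence, for costs continuous in this topology, the best-case and worst-case optimal values over open control sets agree. For coercive costs that are Lipschitz on bounded sets, well-posed delayed problems approximate the unconstrained optimal value with an error estimate. In $L^2(0,T;V^*)$ we obtain an approximate selection theorem for solutions with a square-integrable multiplier. A planar example shows that uniqueness can fail under our assumptions.

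AMS Subject Classification: 35K86, 35K90, 49J20, 49J40.

Keywords: quasi-variational, doubly nonlinear, gradient constraint, generic uniqueness, singular optimal control.

## 1 Introduction

The subject of this paper is uniqueness and optimal control for evolution inequalities in which the state constrains the gradient of its own time derivative.

Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain, $0<T<\infty$, and $Q:=\Omega\times(0,T)$. We treat two choices of the space $V$ together:

- **(G)** $V=H^1_0(\Omega;\mathbb R^m)$, with $m,N\ge1$;
- **(S)** $V=\{z\in H^1_0(\Omega;\mathbb R^N)\,;\ \operatorname{div}z=0\}$, with $m=N\ge2$.

The state system is

$$
\begin{cases}
\tau_0u'+\partial_*I_{K(u;t)}(u')-\operatorname{div}\big(a(x,t,u)\nabla u\big)+G(u)\ni f,\qquad u(0)=u_0,\\[2pt]
K(u;t):=\{z\in V\,;\ |\nabla z|\le\rho[u](\cdot,t)\ \text{a.e. in }\Omega\}.
\end{cases}\tag{1.1}
$$

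Here $\partial_*I_K$ is the subdifferential of the indicator function of $K$. The term $G$ describes reaction or convection, and the obstacle $\rho[u]$ depends on $u$ locally or nonlocally.

N. Kenmochi–K. Shirakawa–N. Yamazaki [8] proved the solvability of an abstract class of inclusions containing such systems. Uniqueness fails in that class. In [9], continuing [4, 7], they therefore considered a singular control problem in the sense of J.-L. Lions [10]. With $\mathcal S(f)$ the solution set and $\pi$ a cost, it reads as follows.

**Problem (OP):** Minimize $J_-(f):=\min_{u\in\mathcal S(f)}\pi(f,u)$.

This formulation lets the controller choose the state as well as the force. A controller who chooses only $f$ can guarantee no more than

$$J_+(f):=\max_{u\in\mathcal S(f)}\pi(f,u).$$

The approximation in [9] reaches the favourable state through two successive limits and two auxiliary controls that do not occur in (1.1). This leaves open whether $f$ alone can select that state, and for which $f$ the system (1.1) is well posed.

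The available uniqueness theories do not answer these questions. For doubly nonlinear inclusions, the results of P. Colli–A. Visintin [2] and [9, Proposition 2.2] require a dissipation potential independent of the state. For parabolic problems with a constraint on $\nabla u$, F. Miranda–J. F. Rodrigues–L. Santos [13] give a general existence theory. Uniqueness has been obtained by contraction arguments under additional hypotheses, by M. Hintermüller–C. N. Rautenberg [6] and by J. F. Rodrigues–L. Santos [15, 16]. The obstruction is that the general stability estimate with respect to the obstacle has only Hölder exponent $1/2$; see [16, Theorem 2.4].

Generic uniqueness goes back to W. Orlicz [14], who perturbed the whole vector field of an ordinary differential equation. For generic forces in the Navier–Stokes equations, see H. Sohr–W. von Wahl [17]. The approximation of a prescribed solution by solutions of discretized or regularized problems is known as reverse approximation; see A. Mielke–F. Rindler [12] and C. Meyer–S. Walther [11]. In the present paper the equation, the obstacle and the initial datum stay fixed, and only the force is perturbed.

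We assume that $\tau_0>0$, that $u_0$ is Lipschitz, that $a$ and $G$ are sufficiently regular, and that $\rho$ is positive, bounded, causal and Lipschitz; see (A1)–(A3). Our control space $\mathcal X$ consists of the forces $-\operatorname{div}F$ with $F\in L^1(Q)$. It is the predual of the space of velocities with bounded gradient. The new results are the following.

(a) The system (1.1) is well posed for a dense $G_\delta$ set of $f\in\mathcal X$. Every solution for every force is a strong limit of solutions for well-posed forces (Theorems 4.1 and 4.2).

(b) For costs continuous in the topology of $\mathcal X$, we have $\inf J_-=\inf J_+$ on every open control set. For coercive costs that are Lipschitz on bounded sets, the optimal value over $\mathcal X$ is Lipschitz continuous with respect to the obstacle. This yields a well-posed approximation of (OP) with an error estimate and without auxiliary controls (Theorems 5.1 and 5.2).

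(c) For $N=2$, uniqueness can fail with a local Lipschitz obstacle and a bounded force (Theorem 6.1).

The cost in [9] uses the stronger norm of $L^2(0,T;V^*)$. In that norm we prove approximate selection, and only for solutions whose Lagrange multiplier is square integrable (Theorem 4.3). We do not know whether this restriction can be removed. The case $\tau_0=0$ is not treated.

The idea of the proof is to add a small force that switches the multiplier off in thin, rapidly moving layers. The constraint is slack in these layers, and they absorb a change of the obstacle at a cost quadratic in that change. This removes the exponent $1/2$. Three of the tools are classical: localized plane waves as in convex integration [3], oscillating test functions as in the homogenization of gradient constraints [1], and an exponential correction in the spirit of A. F. Filippov [5].

Section 2 contains the assumptions and the solvability of (1.1). Section 3 constructs the layered forces. Sections 4 and 5 prove (a) and (b). Section 6 applies the results to the models of [9] and proves (c).

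### Notation

We write $|z|_H$ for the norm of $L^2(\Omega)$, and put $|z|_V:=|\nabla z|_H$ and $Q_t:=\Omega\times(0,t)$. Matrices carry the Euclidean product $A:B$ and its norm. Let

$$\mathcal Z:=\{z\in L^2(0,T;V)\,;\ \nabla z\in L^\infty(Q)\},\qquad \mathcal K(r):=\{z\in\mathcal Z\,;\ |\nabla z|\le r\ \text{a.e.}\}.$$

For $F\in L^1(Q;\mathbb R^{m\times N})$, the symbol $f=-\operatorname{div}F$ denotes the functional $\langle f,z\rangle:=\int_QF:\nabla z$ on $\mathcal Z$. These functionals form the Banach space $\mathcal X$, with the quotient norm

$$\|f\|_{\mathcal X}:=\inf\{\|F\|_{L^1(Q)}\,;\ f=-\operatorname{div}F\}.$$

We call $f$ *smooth* if it has a representative $F\in C_c^\infty(Q)$. The space $L^2(0,T;V^*)$ embeds continuously in $\mathcal X$, and smooth forces are dense in both. We put $\langle f,z\rangle_t:=\langle f,1_{(0,t)}z\rangle$. States are measured by

$$e_w(t):=\max_{s\le t}|w(s)|_V^2+\int_0^t|w'|_H^2\,ds,\qquad \|w\|_{\mathcal E}:=e_w(T)^{1/2}.$$

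## 2 Solvability of (1.1)

Fix $0<\rho_*\le\rho^*$ and put

$$D:=\{u\in W^{1,2}(0,T;V)\,;\ u(0)=u_0,\ u'\in\mathcal K(\rho^*)\}.$$

An *obstacle* is a measurable function on $\overline Q$ with values in $[\rho_*,\rho^*]$. The following assumptions are in force throughout Sections 2–5.

**(A1)** $\tau_0>0$ and $u_0\in V\cap W^{1,\infty}(\Omega;\mathbb R^m)$.

**(A2)** $G(u)=g(x,t,u)+g_0(u\cdot\nabla)u$, where $g_0\in\mathbb R$, and $g_0=0$ unless $m=N$. The functions $g(x,t,y)$, $a(x,t,y)$, $\partial_ta$ and $\nabla_ya$ are continuous on $\overline Q\times\mathbb R^m$ and locally Lipschitz in $y$, uniformly in $(x,t)$. Moreover $a\ge a_*>0$.

**(A3)** For each $u\in D$, $\rho[u]$ is a continuous obstacle. There is $L>0$ such that, for $q=2$ and $q=\infty$,

$$\|(\rho[u_1]-\rho[u_2])(\cdot,t)\|_{L^q(\Omega)}\le L\max_{s\le t}\|u_1(s)-u_2(s)\|_{L^q(\Omega)},\qquad u_1,u_2\in D,\ t\in[0,T].$$

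Unless stated otherwise, $C$ denotes a constant depending only on these data, and on $\rho$ only through $\rho_*,\rho^*,L$.

We have $\|z\|_\infty\le c_\Omega\|\nabla z\|_\infty$ for $z\in V$. Hence $u,u',\nabla u,\nabla u'$ are bounded uniformly for $u\in D$, and $D$ is compact in $C(\overline Q)$. In $D$, convergence in $\mathcal E$ implies uniform convergence. Uniform convergence in turn implies weak-$*$ convergence of $\nabla u'$ and uniform convergence of $\rho[u]$.

For $u\in D$, define $\mathcal Au\in L^2(0,T;V^*)$ by

$$\langle\mathcal Au,z\rangle:=\int_Q\big\{\tau_0u'\cdot z+a(x,t,u)\nabla u:\nabla z+G(u)\cdot z\big\}.$$

By (A2),

$$\|\mathcal Au\|_{L^2(0,T;V^*)}\le C,\qquad \|\mathcal Au_1-\mathcal Au_2\|_{L^2(0,T;V^*)}\le C\|u_1-u_2\|_{\mathcal E}.\tag{2.1}$$

**Definition 2.1.** Let $f\in\mathcal X$ and let $r$ be an obstacle. A function $u\in D$ *solves* $P(f;r)$ if $u'\in\mathcal K(r)$ and

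$$\langle\mathcal Au-f,u'-z\rangle\le0\qquad\text{for all }z\in\mathcal K(r).\tag{2.2}$$

It *solves* (1.1), written $u\in\mathcal S(f)$, if it solves $P(f;\rho[u])$.

For $f\in L^2(0,T;V^*)$ this is the time-integrated form of (1.1). Replacing $z$ by $u'$ after time $t$ shows that (2.2) also holds with $\langle\cdot,\cdot\rangle_t$, for every $z\in\mathcal Z$ with $|\nabla z|\le r$ on $Q_t$.

**Lemma 2.1.** *Let $u_1,u_2\in D$, $w:=u_1-u_2$, $t_*\in[0,T]$ and $\eta,C_1\ge0$. Suppose that*

$$\langle\mathcal Au_1-\mathcal Au_2,w'\rangle_t\le\eta+C_1\int_0^te_w(s)\,ds\qquad\text{for all }t\le t_*.$$

*Then $e_w(t_*)\le C\eta$, where $C$ also depends on $C_1$.*

*Proof.* Put $a_i:=a(x,t,u_i)$ and $B:=(a_1-a_2)\nabla u_2$. By (A1) and (A2),

$$|\partial_ta_1|\le C,\quad |B|\le C|w|,\quad |\partial_tB|\le C(|w|+|w'|),\quad |G(u_1)-G(u_2)|_H\le C|w|_V.$$

The principal part of the left-hand side is $\int_{Q_t}(a_1\nabla w+B):\nabla w'$. Integrate it by parts in time, using $w(0)=0$. The left-hand side is then bounded below by

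$$\tau_0\int_0^t|w'|_H^2+\frac{a_*}2|w(t)|_V^2-C|w(t)|_H|w(t)|_V-C\int_0^t|w|_V\big(|w|_V+|w'|_H\big).$$

Since $|w(t)|_H^2\le2\int_0^t|w|_H|w'|_H$, Young's inequality bounds this from below by

$$\frac{\tau_0}2\int_0^t|w'|_H^2+\frac{a_*}4|w(t)|_V^2-C\int_0^t|w|_V^2.$$

Gronwall's lemma finishes the proof. □

**Proposition 2.1.** *Let $f_n\to f$ in $\mathcal X$, and let $u_n$ solve $P(f_n;r_n)$, where $\|r_n-\rho[u_n]\|_\infty\to0$. Then a subsequence of $\{u_n\}$ converges in $\mathcal E$ to an element of $\mathcal S(f)$.*

*Proof.* Along a subsequence, $u_n\to u\in D$ uniformly. Then $r_n\to\rho[u]$ uniformly and $u'\in\mathcal K(\rho[u])$. We use the customary scaling of test functions (cf. [13, 16]). The numbers

$$\gamma_n:=\frac{\rho_*}{\rho_*+\|r_n-\rho[u]\|_\infty}$$

tend to $1$, and $\gamma_n\mathcal K(\rho[u])\subset\mathcal K(r_n)$. Testing with $\gamma_nu'$ gives

$$\langle\mathcal Au_n-\mathcal Au,u_n'-u'\rangle_t\le\langle f-\mathcal Au,u_n'-u'\rangle_t+o(1),$$

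with $o(1)$ uniform in $t$. The first term on the right tends to zero for each $t$ by weak-$*$ convergence. It is equicontinuous in $t$, so it tends to zero uniformly.

Lemma 2.1 now gives $u_n\to u$ in $\mathcal E$. By (2.1), we may pass to the limit in $\langle\mathcal Au_n-f_n,u_n'-\gamma_nz\rangle\le0$ for each $z\in\mathcal K(\rho[u])$. □

For square-integrable forces and the models in Section 6.1, existence is due to [8]. We include a short proof in our setting.

**Proposition 2.2.** *For every $f\in\mathcal X$, the set $\mathcal S(f)$ is nonempty and compact in $\mathcal E$. If $U\subset D$ is open for the norm of $\mathcal E$, then $\{f\,;\ \mathcal S(f)\subset U\}$ is open in $\mathcal X$.*

*Proof.* By Proposition 2.1 it suffices to prove existence for smooth $f$. Let $t_i:=iT/n$, and suppose that $u_n$ has been constructed on $[0,t_i]$. By (A3), this determines $\rho[u_n](\cdot,t_i)$. On $(t_i,t_{i+1})$, let $u_n'$ be the minimizer of

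$$y\mapsto\frac{\tau_0}2|y|_H^2+\int_\Omega\big\{(a(\cdot,u_n)\nabla u_n)(t_i):\nabla y+(G(u_n)-f)(t_i)\cdot y\big\}$$

over the weakly compact convex set $\{y\in V\,;\ |\nabla y|\le\rho[u_n](\cdot,t_i)\}$.

The Euler inequalities say that $u_n\in D$ solves $P(f_n;r_n)$. Here $r_n$ is $\rho[u_n]$ frozen at the nodes, and $f_n-f$ is the error made by freezing the other terms. The functions $a(\cdot,u)\nabla u$, $G(u)$ and $\rho[u]$, for $u\in D$, are equicontinuous from $[0,T]$ into $L^\infty(\Omega)$. For the last of these, this follows from the compactness of $\rho[D]$ in $C(\overline Q)$. Hence Proposition 2.1 applies. □

## 3 Strict states and layered forces

We call $u\in D$ *strict* if $u'\in C_c^\infty(Q)$ and

$$d_u:=\rho[u]-|\nabla u'|>0\qquad\text{on }\overline Q.$$

The first two lemmas replace a solution by a strict state with a bounded approximate multiplier.

**Lemma 3.1.** *Let $r$ be a continuous obstacle and let $u$ solve $P(f;r)$. For every $\eta>0$ there is $\lambda\in L^\infty(Q)$, $\lambda\ge0$, such that*

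$$\|f-\mathcal Au+\operatorname{div}(\lambda\nabla u')\|_{\mathcal X}\le\eta,\qquad \int_Q\lambda\,(r-|\nabla u'|)\le\eta,\qquad \int_Q\lambda\le C(1+\|f\|_{\mathcal X}).$$

*Proof.* The gradients of elements of $L^2(0,T;V)$ form a closed subspace $Y$ of $L^2(Q)$. Hence $\nabla\mathcal Z$ is the annihilator in $L^\infty(Q)$ of $Y^\perp\subset L^1(Q)$. Put $\xi:=f-\mathcal Au$. The Hahn–Banach theorem for the norm $\int_Qr|F|$, together with (2.2), gives

$$\inf\Big\{\int_Qr|F|\ ;\ \xi=-\operatorname{div}F\Big\}=\sup_{z\in\mathcal K(r)}\langle\xi,z\rangle=\langle\xi,u'\rangle.$$

Given $\varepsilon\in(0,1)$, we can therefore choose a representative $F$ of $\xi$ such that $\Gamma:=r|F|-F:\nabla u'\ge0$ satisfies $\int_Q\Gamma\le\varepsilon$. For $\lambda:=|F|/r$ we obtain

$$\rho_*^2\int_Q\lambda\le\rho^*\|\xi\|_{\mathcal X}+1,\qquad \lambda r\,(r-|\nabla u'|)\le\Gamma,\qquad |F-\lambda\nabla u'|^2\le2\lambda\Gamma.$$

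The last inequality yields $\int_Q|F-\lambda\nabla u'|\le(2\varepsilon\int_Q\lambda)^{1/2}$. Take $\varepsilon$ small, and then replace $\lambda$ by $\min\{\lambda,n\}$ with $n$ large. □

**Lemma 3.2.** *There is $\delta_0>0$, with the same dependence on the data as $C$, for which the following holds. Let $r$ be a continuous obstacle, $u\in D$, $u'\in\mathcal K(r)$, and $\|r-\rho[u]\|_\infty<\delta\le\delta_0$. Then there are $\hat u\in D$ and strict states $u_n$ such that $u_n'\to\hat u'$ in $L^2(0,T;V)$ and*

$$\|\nabla\hat u'-\nabla u'\|_\infty+\|\rho[\hat u]-r\|_\infty\le C\delta.\tag{3.1}$$

*Proof.* Put

$$\Lambda:=\frac{2Lc_\Omega\rho^*}{\rho_*},\qquad \gamma(t):=1-\frac{2\delta}{\rho_*}e^{\Lambda t},\qquad \hat u(t):=u_0+\int_0^t\gamma u'\,ds.$$

Choose $\delta_0$ so that $\gamma\ge1/2$. Then $\|\hat u(t)-u(t)\|_\infty\le\delta e^{\Lambda t}/L$, and (A3) gives $|\rho[\hat u]-\rho[u]|\le\delta e^{\Lambda t}$. This proves (3.1). It also gives

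$$|\nabla\hat u'|\le\gamma r\le r-2\delta e^{\Lambda t}<\rho[\hat u],\tag{3.2}$$

where the last inequality holds between continuous functions on $\overline Q$.

Extend $\hat u'$ by zero. Let $\Phi_\varepsilon(x):=x+\varepsilon X(x)$, where $X\in C_c^\infty(\mathbb R^N;\mathbb R^N)$ equals the outer normal on $\partial\Omega$. Define

$$v_\varepsilon(x,t):=1_{(\varepsilon,T-\varepsilon)}(t)\,M_\varepsilon(x)\,\hat u'(\Phi_\varepsilon(x),t).$$

Here $M_\varepsilon$ is the identity in case (G) and the adjugate of $\nabla\Phi_\varepsilon$ in case (S). In the latter case $\operatorname{div}v_\varepsilon=0$ by Piola's identity.

For small $\varepsilon$, the function $v_\varepsilon$ has compact support in $Q$. As $\varepsilon\to0$, it converges to $\hat u'$ in $L^2(0,T;V)$, and $|\nabla v_\varepsilon|\le\gamma r+o(1)$ uniformly. Mollification in $(x,t)$ produces a sequence $v_n\in C_c^\infty(Q)$ with the same properties.

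For large $n$, the function $u_n:=u_0+\int_0^tv_n\,ds$ belongs to $D$. Moreover $\rho[u_n]\to\rho[\hat u]$ uniformly, so $u_n$ is eventually strict by (3.2). □

The next proposition is the main step of the paper.

**Proposition 3.1.** *Let $u$ be strict, let $\lambda\in L^\infty(Q)$ be nonnegative, and let $\varepsilon>0$. Then there are $q_k\in L^\infty(Q;\mathbb R^{m\times N})$ such that*

$$\limsup_{k\to\infty}\int_Q|q_k-\lambda\nabla u'|^p\le C\int_Q\lambda^pd_u+\varepsilon\qquad(p=1,2),\tag{3.3}$$

*and such that the forces $f_k:=\mathcal Au-\operatorname{div}q_k$ satisfy*

$$\lim_{k\to\infty}\ \sup_{\tilde u\in\mathcal S(f_k)}\|\tilde u-u\|_{\mathcal E}=0.\tag{3.4}$$

*Proof.* Write $P:=\nabla u'$, $r_0:=\rho[u]$, $d:=d_u$ and $d_*:=\min_{\overline Q}d>0$.

*Step 1: directions and amplitudes.* Consider the matrices $R=b\otimes\nu$ with $|b|=|\nu|=1$, subject to $b\cdot\nu=0$ in case (S). They form a symmetric set. This set spans all matrices in case (G) and all trace-free matrices in case (S). By compactness there is $\kappa\in(0,\rho_*/4]$, depending only on $m,N,\rho_*$, such that every matrix $A$ in this span with $|A|\ge\rho_*/2$ satisfies $A:R\ge2\kappa$ for some such $R$. Put

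$$K:=\rho^*/\kappa,\qquad d_0:=\kappa/(6K),\qquad \Sigma:=\{(x,t)\in\overline Q\,;\ d\le d_0\}.$$

On $\Sigma$ we have $|P|\ge\rho_*/2$, so $\Sigma$ is a compact subset of $Q$.

Take a fine grid, and let $U_j$ be its finitely many open cubes whose closures meet $\Sigma$. By uniform continuity we may assume that $\overline U_j\subset Q$, and that there are $R_j=b_j\otimes\nu_j$ as above and $d_j\in(0,d_0]$ with

$$P:R_j\ge\kappa,\qquad d_j/2\le d\le2d_j\qquad\text{on }\overline U_j.$$

Set $\theta_j:=3Kd_j/\kappa\le1/2$. For a continuous obstacle $r$ with $|r-r_0|\le d_*/2$, define on $\overline U_j$

$$s_j[r]:=\sqrt{(P:R_j)^2+r^2-|P|^2}-P:R_j,\qquad P_j[r]:=P+s_j[r]R_j.$$

As a function of $r\in[|P|,\rho^*]$, the amplitude $s_j$ is increasing and $K$-Lipschitz, and it vanishes at $r=|P|$. Also $0<r-|P|\le3d_j$. Therefore

$$|P_j[r]|=r,\qquad 0\le s_j[r]\le\kappa\theta_j,\qquad |P_j[r]-P_j[r_0]|\le K|r-r_0|.\tag{3.5}$$

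Since $P:R_j\ge\kappa$, we also have

$$|P+sR_j|\le r\qquad\text{whenever }-\kappa\le s\le s_j[r].\tag{3.6}$$

*Step 2: the forces.* Let $h_j$ be the $1$-periodic function equal to $1-1/\theta_j$ on $[0,\theta_j)$ and to $1$ on $[\theta_j,1)$. It has mean zero. Choose $\zeta_j\in C_c^\infty(U_j;[0,1])$ such that $\Sigma':=\Sigma\setminus\bigcup_j\{\zeta_j=1\}$ satisfies

$$\int_{\Sigma'}(\rho^*\lambda)^p\le\varepsilon\qquad(p=1,2).$$

With the phases $\vartheta_{jk}:=k(\nu_j\cdot x+t)$, define

$$A_{jk}:=\{\zeta_j=1\}\cap\{h_j(\vartheta_{jk})=1\},\qquad q_k:=\sum_j1_{A_{jk}}\lambda P_j[r_0].$$

On $A_{jk}$ we have $|q_k-\lambda P|\le K\lambda d$. Elsewhere $|q_k-\lambda P|\le\rho^*\lambda$. The complement of $\bigcup_jA_{jk}$ is covered by three kinds of sets:

- the set $Q\setminus\Sigma$, on which $1\le d/d_0$;
- the set $\Sigma'$;
- the layers $\{\zeta_j=1\}\setminus A_{jk}$, whose indicator functions converge weakly-$*$ to $\theta_j1_{\{\zeta_j=1\}}$.

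Since $\theta_j\le6Kd/\kappa$ on $U_j$, and $d\le\rho^*$, this proves (3.3).

*Step 3: test functions.* To prove (3.4), take any subsequence of indices and any $u_k\in\mathcal S(f_k)$. It suffices to find a further subsequence along which $u_k\to u$ in $\mathcal E$. We may assume that $u_k\to\tilde u\in D$ uniformly.

By (A3), $\rho[\tilde u]=r_0$ at $t=0$. Let $t_*\in(0,T]$ be maximal such that $|\rho[\tilde u]-r_0|\le d_*/2$ on $\overline Q_{t_*}$. Let $r$ be the truncation of $\rho[\tilde u]$ to $[r_0-d_*/2,\,r_0+d_*/2]$. Step 1 applies to $r$, and $\rho[u_k]\to r$ uniformly on $\overline Q_{t_*}$.

Fix $\eta\in(0,1)$, and choose $\phi_j\in C_c^\infty(U_j)$ with $|\phi_j-\zeta_js_j[r]|\le\eta\theta_j$. Let $h_j^{(1)}$ and $h_j^{(2)}$ be the first and second periodic primitives of $h_j$ with mean zero. In case (G), put

$$\omega_k:=k^{-1}\sum_j\phi_j\,h_j^{(1)}(\vartheta_{jk})\,b_j.$$

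In case (S), put $\Psi_{jk}:=k^{-2}\phi_jh_j^{(2)}(\vartheta_{jk})$ and

$$\omega_k:=\sum_j\big\{(\nu_j\cdot\nabla\Psi_{jk})b_j-(b_j\cdot\nabla\Psi_{jk})\nu_j\big\}.$$

The latter field is divergence free. In both cases $\omega_k\in\mathcal Z$. For fixed $\eta$ we have, in $L^\infty(Q)$,

$$\omega_k=O(1/k),\qquad \nabla\omega_k=\sum_j\phi_jh_j(\vartheta_{jk})R_j+O(1/k),\qquad \int_0^t\nabla\omega_k\,ds=O(1/k).\tag{3.7}$$

The last relation follows by integration by parts, because the phases oscillate in time.

By (3.5), the coefficient $\zeta_js_j[r]h_j(\vartheta_{jk})$ lies in $[-\kappa,s_j[r]]$. Hence (3.6) shows that

$$Y_k:=P+\sum_j\zeta_js_j[r]h_j(\vartheta_{jk})R_j$$

satisfies $|Y_k|\le r$ on $Q$. Moreover $Y_k=P_j[r]$ on $A_{jk}$.

For large $k$ we have $|\nabla(u'+\omega_k)-Y_k|\le2\eta$, and $|\rho[u_k]-r|\le\eta$ on $Q_{t_*}$. Consequently

$$y_k:=\frac{\rho_*}{\rho_*+3\eta}(u'+\omega_k)$$

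satisfies $|\nabla y_k|\le\rho[u_k]$ and $|\nabla y_k-Y_k|\le C\eta$ on $Q_{t_*}$.

*Step 4: stability.* In this step constants may depend on $\|\lambda\|_\infty$, but not on $k$ or $\eta$. For $t\le t_*$, the inequality for $u_k$ gives

$$\langle\mathcal Au_k-\mathcal Au,u_k'-y_k\rangle_t\le\int_{Q_t}q_k:(\nabla u_k'-\nabla y_k).\tag{3.8}$$

The integrand on the right vanishes outside the sets $A_{jk}$. On $A_{jk}\cap Q_{t_*}$ we have $|\nabla u_k'|\le r+\eta$, so the integrand is at most

$$\lambda\big(r_0r-P_j[r_0]:P_j[r]\big)+C\eta.$$

By (3.5),

$$r_0r-P_j[r_0]:P_j[r]=\tfrac12\big(|P_j[r]-P_j[r_0]|^2-(r-r_0)^2\big)\le\tfrac12K^2(r-r_0)^2.$$

Put $w_k:=u_k-u$. By (A3) with $q=2$, and the convergence $\rho[u_k]\to r$, the right-hand side of (3.8) is at most

$$C\int_0^te_{w_k}\,ds+C\eta+o(1).$$

The left-hand side of (3.8) is at least

$$\langle\mathcal Au_k-\mathcal Au,w_k'\rangle_t-\langle\mathcal Au_k-\mathcal Au,\omega_k\rangle_t-C\eta.$$

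The middle term tends to zero uniformly in $t$. Indeed, its terms of order zero are products of bounded functions with $\omega_k$. In the remaining term, $\nabla\omega_k$ is multiplied by $a(\cdot,u_k)\nabla u_k-a(\cdot,u)\nabla u$. This factor and its time derivative are bounded in $L^\infty(Q)$ uniformly in $k$. Integration by parts in time and the last relation in (3.7) prove the claim.

Lemma 2.1 now gives $\limsup_ke_{w_k}(t_*)\le C\eta$. Neither $u_k$ nor $t_*$ depends on $\eta$, so $e_{w_k}(t_*)\to0$. Thus $\tilde u=u$ and $\rho[\tilde u]=r_0$ up to time $t_*$. By uniform continuity and the maximality of $t_*$, we conclude that $t_*=T$. This proves (3.4). □

## 4 Generic well-posedness of (1.1)

The first main result says that the force alone can select any solution. It also applies to solutions computed with a slightly wrong obstacle.

**Theorem 4.1.** *Assume (A1)–(A3). Let $f\in\mathcal X$, let $r$ be a continuous obstacle, let $u$ solve $P(f;r)$, and let $\delta>\|r-\rho[u]\|_\infty$. Then there is a nonempty open set $\mathcal O\subset\mathcal X$ such that*

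$$\|\tilde f-f\|_{\mathcal X}\le C\delta\,(1+\|f\|_{\mathcal X}),\qquad \|\tilde u-u\|_{\mathcal E}\le C\delta$$

*for every $\tilde f\in\mathcal O$ and every $\tilde u\in\mathcal S(\tilde f)$. In particular, if $u\in\mathcal S(f)$, this holds for every $\delta>0$.*

*Proof.* If $\delta>\delta_0$, take a small ball around $f$ and use the boundedness of $D$.

Otherwise take $\lambda$ from Lemma 3.1 with $\eta=\delta$, and take $\hat u,u_n$ from Lemma 3.2. Put $M_f:=1+\|f\|_{\mathcal X}$. Since $\lambda$ is bounded, (3.1) gives

$$\lim_n\int_Q\lambda d_{u_n}=\int_Q\lambda\big(\rho[\hat u]-|\nabla\hat u'|\big)\le\delta+C\delta\int_Q\lambda\le C\delta M_f.$$

In the same way,

$$\lim_n\int_Q\lambda|\nabla u_n'-\nabla u'|\le C\delta M_f,\qquad \lim_n\|u_n-u\|_{\mathcal E}\le C\delta.$$

Fix $n$ for which these three bounds hold, with a larger $C$. Apply Proposition 3.1 to $u_n$ and $\lambda$, with $\varepsilon=\delta$. The resulting forces satisfy

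$$
\begin{aligned}
f_k-f={}&(\mathcal Au_n-\mathcal Au)-\operatorname{div}(q_k-\lambda\nabla u_n')\\
&-\operatorname{div}\big(\lambda\nabla(u_n'-u')\big)-\big(f-\mathcal Au+\operatorname{div}(\lambda\nabla u')\big).
\end{aligned}\tag{4.1}
$$

For large $k$, each of the four terms has norm at most $C\delta M_f$ in $\mathcal X$. By (3.4), $\mathcal S(f_k)$ then lies in an open ball of radius $C\delta$ around $u$. By Proposition 2.2, a small neighbourhood of $f_k$ serves as $\mathcal O$. □

Let $\mathcal W$ be the set of $f\in\mathcal X$ for which $\mathcal S(f)$ consists of a single element $u_f$. By Proposition 2.1, the problem is well posed at each $f\in\mathcal W$: if $f_n\to f$ in $\mathcal X$ and $u_n\in\mathcal S(f_n)$, then $u_n\to u_f$ in $\mathcal E$.

**Theorem 4.2.** *Assume (A1)–(A3). Then:*

(I) *$\mathcal W$ is a dense $G_\delta$ subset of $\mathcal X$.*

(II) *For every $f\in\mathcal X$ and every $u\in\mathcal S(f)$ there are $f_n\in\mathcal W$ such that $f_n\to f$ in $\mathcal X$ and $u_{f_n}\to u$ in $\mathcal E$.*

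*Proof.* Let $\mathcal W_n$ be the set of $f$ for which $\mathcal S(f)$ has diameter less than $1/n$ in $\mathcal E$. It is open by Proposition 2.2. It is dense by Theorem 4.1, since every $\mathcal S(f)$ is nonempty. Baire's theorem applied to $\mathcal W=\bigcap_n\mathcal W_n$ proves (I).

For (II), apply Theorem 4.1 with $r=\rho[u]$ and $\delta=1/n$, and choose $f_n\in\mathcal O\cap\mathcal W$. □

**Remark 4.1.** The graph of $\mathcal S$ is therefore the closure of the graph of the continuous map $\mathcal W\ni f\mapsto u_f$. Consequently, suppose that an admissibility criterion retains at least one solution for each $f\in\mathcal X$ and is preserved under convergence in $\mathcal X\times\mathcal E$. Then it retains all solutions.

We turn to the stronger topology. Call $u\in\mathcal S(f)$ *regular* if there is $\lambda\in L^2(Q)$ with

$$\lambda\ge0,\qquad \lambda\big(\rho[u]-|\nabla u'|\big)=0,\qquad f=\mathcal Au-\operatorname{div}(\lambda\nabla u').\tag{4.2}$$

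**Theorem 4.3.** *Assume (A1)–(A3). Let $u\in\mathcal S(f)$ be regular and let $\varepsilon>0$. Then there is a smooth force $\tilde f$ such that*

$$\|\tilde f-f\|_{L^2(0,T;V^*)}<\varepsilon,\qquad \|\tilde u-u\|_{\mathcal E}<\varepsilon\quad\text{for all }\tilde u\in\mathcal S(\tilde f).$$

*Proof.* Repeat the proof of Theorem 4.1 with $r=\rho[u]$, taking for $\lambda$ a truncation of the multiplier in (4.2). At a sufficiently high truncation level, the last term of (4.1) has norm less than $\varepsilon/2$ in $L^2(0,T;V^*)$.

The truncated multiplier still vanishes where the constraint is slack. Hence (3.1) gives

$$\lim_n\int_Q\lambda^2d_{u_n}\le C\delta\int_Q\lambda^2,\qquad \lim_n\int_Q\lambda^2|\nabla u_n'-\nabla u'|^2\le C\delta^2\int_Q\lambda^2.$$

Now use (2.1), (3.3) with $p=2$, and (3.4). Choosing first $\delta$ small, then $n$ large and then $k$ large, we obtain both inequalities with $f_k$ in place of $\tilde f$. By Proposition 2.2 they persist for a nearby smooth force. □

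## 5 Singular optimal control and its approximation

In this section $D$ carries the metric of $\mathcal E$. Part (II) of the next theorem refers to the cost and the control sets of [9], namely

$$\pi^0(f,u):=\frac12\int_0^T|u-u_{ad}|_V^2\,dt+\frac12\int_0^T|f|_{V^*}^2\,dt,\qquad u_{ad}\in L^2(0,T;V),$$

$$\mathcal F_M:=\{f\,;\ \|f\|_{W^{1,2}(0,T;V^*)}\le M,\ \|f\|_{L^2(0,T;H)}\le M\}.$$

Here $H$ is the closure of $V$ in $L^2(\Omega;\mathbb R^m)$.

**Theorem 5.1.** *Assume (A1)–(A3). Then:*

(I) *If $\pi:\mathcal X\times D\to\mathbb R$ is continuous and $\mathcal U\subset\mathcal X$ is open and nonempty, then*

$$\inf_{f\in\mathcal U}J_-(f)=\inf_{f\in\mathcal U}J_+(f)=\inf_{f\in\mathcal U,\ f\text{ smooth}}J_+(f)=\inf_{f\in\mathcal U\cap\mathcal W}\pi(f,u_f).$$

(II) *If $\pi=\pi^0$ and $u^*\in\mathcal S(f^*)$ is regular, then*

$$\lim_{M\to\infty}\ \inf_{f\in\mathcal F_M}J_+(f)\le\pi^0(f^*,u^*).$$

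*In particular, if the infimum of $J_-$ over $L^2(0,T;V^*)$ is approached by regular solutions, then $\inf_{\mathcal F_M}J_-$ and $\inf_{\mathcal F_M}J_+$ both converge to it as $M\to\infty$.*

*Proof.* (I) The first infimum is clearly the smallest. Let $f\in\mathcal U$, $u\in\mathcal S(f)$ and $\varepsilon>0$. By Theorem 4.1 and the continuity of $\pi$, there is a nonempty open set $\mathcal O\subset\mathcal U$ on which $J_+\le\pi(f,u)+\varepsilon$. This set contains smooth forces and elements of $\mathcal W$. Hence the other three infima are at most $\pi(f,u)+\varepsilon$.

(II) Apply Theorem 4.3, and note that every smooth force belongs to $\mathcal F_M$ for large $M$. The last assertion follows from $J_-\le J_+$. □

For the approximation we use the following assumption.

**(A4)** $\pi$ is Lipschitz on bounded subsets of $\mathcal X\times D$, and $\inf_{u\in D}\pi(f,u)\to\infty$ as $\|f\|_{\mathcal X}\to\infty$.

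An example is $\pi(f,u)=\frac12\int_0^T|u-u_{ad}|_V^2\,dt+\frac12\|f\|_{\mathcal X}^2$. We write $\mathcal V(\rho):=\inf_{\mathcal X}J_-$ to display the dependence on the obstacle. For $h>0$, define the delayed obstacle and its error by

$$\rho_h[u](x,t):=\rho[u]\big(x,\max\{t-h,0\}\big),\qquad \omega(h):=\sup_{u\in D}\|\rho_h[u]-\rho[u]\|_\infty.$$

Since $\rho[D]$ is compact in $C(\overline Q)$, we have $\omega(h)\to0$ as $h\to0$.

**Theorem 5.2.** *Assume (A1)–(A4). Then, with $C$ depending also on $\pi$:*

(I) *If $\tilde\rho$ satisfies (A3) with the same constants as $\rho$, then*

$$|\mathcal V(\tilde\rho)-\mathcal V(\rho)|\le C\sup_{u\in D}\|\tilde\rho[u]-\rho[u]\|_\infty.$$

(II) *With the obstacle $\rho_h$, the system (1.1) has exactly one solution for every $f\in\mathcal X$. This solution depends continuously on $f$, and*

$$|\mathcal V(\rho_h)-\mathcal V(\rho)|\le C\omega(h).$$

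*Proof.* (I) Denote the supremum by $\Delta$, so that $\Delta\le\rho^*$. Since $\mathcal V(\tilde\rho)\le\sup_D\pi(0,\cdot)$, assumption (A4) allows us to compute $\mathcal V(\tilde\rho)$ using only forces with $\|f\|_{\mathcal X}\le C$.

Let $u$ be a solution for such an $f$ and the obstacle $\tilde\rho$. It solves $P(f;r)$ with $r=\tilde\rho[u]$. For $\delta\in(\Delta,\Delta+1)$, Theorem 4.1 and (A4) give

$$\mathcal V(\rho)\le\pi(f,u)+C\delta.$$

Thus $\mathcal V(\rho)\le\mathcal V(\tilde\rho)+C\Delta$. The constants are the same for both obstacles, so their roles can be exchanged.

(II) The operator $\rho_h$ satisfies (A3) with the same constants. Existence and the estimate therefore follow from Proposition 2.2 and (I).

Suppose that two solutions $u_1,u_2$ agree on $[0,ih]$, as they do for $i=0$. Their obstacles then agree up to time $\min\{(i+1)h,T\}$. Testing each inequality with the other velocity gives

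$$\langle\mathcal Au_1-\mathcal Au_2,u_1'-u_2'\rangle_t\le0$$

up to that time. Lemma 2.1 and induction prove uniqueness. Continuity follows from Proposition 2.1. □

## 6 Applications

### 6.1 Parabolic and Navier–Stokes type inequalities

We list the three models of [9, Section 6]. In each of them we assume (A1) and (A2). Compared with [9], this excludes $\tau_0=0$ and requires more regularity of $u_0$ and $a$.

**(Application 1)** Take case (G) with $m=1$, $g_0=0$ and $\rho[u](x,t)=\rho(x,t,u(x,t))$. The function $\rho$ is continuous, takes values in $[\rho_*,\rho^*]$, and is Lipschitz in its last two variables. This is [9, (6.4)].

**(Application 2)** In the same space, take

$$\rho[u](x,t)=\rho_*+\int_0^t\!\!\int_\Omega\ell\big(x,t,y,s,u(y,s)\big)\,dy\,ds.$$

The kernel $\ell\ge0$ is bounded, continuous, and Lipschitz in $t$ and in its last variable. This is [9, (6.16)].

**(Application 3)** Take case (S) with $N=3$, $G(u)=(u\cdot\nabla)u$, and a local obstacle with the properties stated in Application 1. This is [9, (6.23)], where the obstacle was only assumed continuous.

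In all three cases (A3) is immediate and $\omega(h)=O(h)$. Hence each model is well posed for a generic force in $\mathcal X$, and each of its solutions is a limit of solutions for well-posed forces. For costs satisfying (A4), the delayed problems approximate the singular optimal value with error $O(h)$.

### 6.2 An example of non-uniqueness

We finally show that $\mathcal W$ need not be all of $\mathcal X$. The force in the example belongs to $\mathcal F_M$ for large $M$.

**Theorem 6.1.** *Let $N=2$, $m=1$, $a\equiv1$ and $G\equiv0$. Let $\Omega$, $T$ and $\tau_0>0$ be arbitrary. Then there are a Lipschitz datum $u_0\in V$, a Lipschitz function $\rho$ on $\overline Q\times\mathbb R$ bounded between positive constants, and a force $f\in W^{1,\infty}(0,T;L^\infty(\Omega))$, such that Application 1 has two distinct regular solutions.*

*Proof.* We use polar coordinates $(s,\theta)$, with $\theta\in[-\pi,\pi]$ and unit vectors $e_s,e_\theta$. Choose the origin and radii $0<s_0<s_1<s_2<s_3<s_4$ so that $\{s\le s_4\}\subset\Omega$. The two solutions will be $u_\pm=\bar u\pm w$.

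*Step 1: the difference.* Put $\sigma:=9(1+i)$. There is a smooth function $A$ on $[s_1,s_2]$, positive in the interior and with simple zeros at the endpoints, such that

$$\int_{s_1}^{s_2}A(s)^{\bar\sigma}\,s\,ds=0.\tag{6.1}$$

To see this, start with such a profile in the variable $s^2$, having three plateaus at the heights $e^{-2\pi l/27}$, $l=0,1,2$. The $\bar\sigma$-th powers of these heights have arguments $2\pi l/3$, so their nonnegative combinations fill $\mathbb C$. Lengthening the plateaus suitably makes the integral vanish. An affine change of the variable $s^2$ restores the interval.

Extend $A$ by zero. For small $\varepsilon>0$, put

$$w:=\varepsilon\operatorname{Re}\big(t^\sigma A(s)^{\bar\sigma}\big),\qquad z:=w_t.$$

Because $\sigma\bar\sigma$ is real,

$$z_s=|\sigma|^2\frac{A_s}{tA}\,w\qquad(t>0,\ s_1<s<s_2).\tag{6.2}$$

With $c:=T+2s_2$, define

$$j(s,t):=\tau_0\int_0^sz(y,t)\,y\,dy-s\big(w_s+(c-t)z_s\big).$$

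By (6.1), $j$ vanishes outside $[s_1,s_2]$. It is $O(\varepsilon)$ in $C^7$. It vanishes with its derivatives up to order seven at $t=0$, $s=s_1$ and $s=s_2$.

*Step 2: a circulating flux.* Choose $\psi\in C_c^\infty(0,\pi)$ with integral $2\pi$, and a $2\pi$-periodic function $l$ with $l_\theta=1-\psi$. On the annulus $s_1<s<s_2$, put

$$J:=s^{-1}j\psi\,e_s+(1+j_sl)\,e_\theta,$$

and put $J:=0$ elsewhere. The normal component of $J$ vanishes on both circles. Hence $\operatorname{div}J=j_s/s$ in $\Omega$, that is,

$$\operatorname{div}\big(\nabla w+(c-t)\nabla z+J\big)=\tau_0z.\tag{6.3}$$

Let $\Theta(s,\theta,t)$ solve the transport equation

$$\Theta_s=b\,\Theta_\theta,\qquad b:=\frac{j\psi}{s^2(1+j_sl)},\qquad \Theta=\theta\ \text{ for }s\le s_1.$$

The method of characteristics shows that $\Theta-\theta=O(\varepsilon)$ in $C^5$, and that $\Theta=\theta$ for $\theta\notin\operatorname{supp}\psi$. For small $\varepsilon$ we have $\Theta_\theta>0$, so $\Theta$ has the sign of $\theta$. On the annulus,

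$$J=\mu\nabla|\Theta|,\qquad \mu:=\operatorname{sgn}(\theta)\,\frac{s(1+j_sl)}{\Theta_\theta},\qquad |\mu|\le2s_2.$$

Put $\mu:=0$ outside the annulus.

*Step 3: the states and the force.* Choose three smooth functions of $s$ as follows.

- $\chi\in C_c^\infty(s_0,s_3)$ equals $1$ on $[s_1,s_2]$. It is nondecreasing before that interval and nonincreasing after it.
- $\chi_1\in C_c^\infty(0,s_4)$ has positive derivative on $[s_0,s_1)$, zero derivative on $[s_1,s_2]$, and negative derivative on $(s_2,s_3]$.
- $\chi_2\in C_c^\infty(s_0,s_3)$ is nonnegative and equals $1$ on $\operatorname{supp}\chi$.

Define

$$v:=\chi|\Theta|+\chi_1,\qquad u_0:=-c\,v(\cdot,0),\qquad \bar u:=u_0+\int_0^tv\,d\tau,$$

$$u_\pm:=\bar u\pm w,\qquad \lambda_\pm:=(c-t)\chi_2\pm\mu\ \ge0.$$

Since $\mu\nabla v=J$, equation (6.3) shows that, for both signs,

$$\tau_0u_\pm'-\operatorname{div}(\nabla u_\pm+\lambda_\pm\nabla u_\pm')=f,\tag{6.4}$$

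where

$$f:=\tau_0v-\operatorname{div}\big(\nabla\bar u+(c-t)\chi_2\nabla v\big)-s^{-1}(s\mu z_s)_s.$$

The function $v$ is of class $C^5$ away from the rays $\theta=0$ and $\theta=\pm\pi$. Near these rays it is independent of $t$. There,

$$\nabla\bar u+(c-t)\chi_2\nabla v=(t-c)(1-\chi_2)\nabla\chi_1,$$

which is smooth. The last term of $f$ involves no angular derivative of $\mu$, and $z_s$ vanishes to high order at $s_1$ and $s_2$. Hence $f$ and $f_t$ are bounded.

*Step 4: the obstacle.* By (6.2),

$$|\nabla u_\pm'|^2=\alpha\pm\beta w,\qquad \alpha:=|\nabla v|^2+z_s^2,\qquad \beta:=2|\sigma|^2\,\frac{b\,\Theta_\theta A_s}{tA},$$

with $\beta:=0$ outside the annulus. The function $\beta$ is Lipschitz because of the order of vanishing of $j$. The function $\alpha$ is Lipschitz because, across the two rays, only the sign of $v_\theta$ changes.

Moreover, $|\nabla u_\pm'|>0$ for $s_0\le s\le s_3$. Indeed, the angular derivative has nonzero modulus for $s\in[s_1,s_2]$. For the other radii in this range, the radial derivative is $\chi_s|\Theta|+(\chi_1)_s\ne0$.

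Let $\rho_*>0$ be the minimum of $|\nabla u_\pm'|$ over this region, all times and both signs. Let $\rho^*$ be the maximum of $|\nabla u_\pm'|$ over $\overline Q$ and both signs. Write $[\,\cdot\,]_I$ for truncation to an interval $I$, take $\varepsilon$ so small that $|w|\le1$, and define

$$\rho(x,t,y):=\Big(\big[\alpha+\beta\,[y-\bar u]_{[-1,1]}\big]_{[\rho_*^2,(\rho^*)^2]}\Big)^{1/2}.$$

This function is Lipschitz, and $\rho(x,t,u_\pm)=\max\{\rho_*,|\nabla u_\pm'|\}$. Thus the constraint holds, with equality on $\operatorname{supp}\lambda_\pm$. Consequently

$$\int_Q\lambda_\pm\nabla u_\pm'\cdot\nabla(u_\pm'-\zeta)\ge0\qquad\text{for all }\zeta\in\mathcal K(\rho[u_\pm]).$$

Together with (6.4), this shows that $u_+$ and $u_-$ are regular solutions for the same $u_0$ and $f$. They are distinct because $w\not\equiv0$. □

**Remark 6.1.** By Theorem 4.3, each of these two solutions can be selected, to any prescribed accuracy, by a smooth force arbitrarily close to $f$ in $L^2(0,T;V^*)$.
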